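# POWELL'S RESTART CRITERION AND THE RATE OF CONVERGENCE OF THE THREE-PARAMETER FAMILY OF CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we ask whether Powell's restart criterion, used alone, makes the three-parameter family of Dai and Yuan converge superlinearly. We assume exact line searches, a smooth uniformly convex objective, and a restart constant $\xi\in(0,1)$. The answer is yes for two variables if $\xi<1/2$, and no for three or more. There is a $C^\infty$ function for which, from a set of starting points of density one at the minimizer, no method of the family ever restarts and all converge only linearly. For constant parameters and almost all second and third derivatives at the minimizer, the same failure occurs on open sets arbitrarily close to it. It then affects a proportion of exact order $r^{1/3}$ of the starting points within distance $r$ if the Polak-Ribière-Polyak numerator is used, and a proportion $O(r^{1/2})$ otherwise. Arbitrarily rare forced restarts restore multistep superlinear convergence.

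*Key words and phrases.* Conjugate gradient methods, restart criterion, exact line search, rate of convergence.

## 1. INTRODUCTION

We are concerned with the problem

$$(1.1)\quad \min_{x\in R^n} f(x)$$

and with the conjugate gradient iteration

$$(1.2)\quad x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},$$

where $g_k=\nabla f(x_k)$. Writing $y_{k-1}=g_k-g_{k-1}$, Dai and Yuan [5] introduced the family

$$(1.3)\quad \beta_k=\frac{(1-\lambda_k)\|g_k\|^2+\lambda_kg_k^Ty_{k-1}}{(1-\mu_k-\omega_k)\|g_{k-1}\|^2+\mu_kd_{k-1}^Ty_{k-1}-\omega_kd_{k-1}^Tg_{k-1}},$$

with $\lambda_k,\mu_k\in[0,1]$ and $\omega_k\in[0,1-\mu_k]$. The Fletcher-Reeves (FR), conjugate descent and Dai-Yuan methods have $\lambda_k\equiv0$. The Polak-Ribière-Polyak (PRP), Hestenes-Stiefel (HS) and Liu-Storey (LS) methods have $\lambda_k\equiv1$. The analysis of descent and global convergence in [5] rests on Powell's criterion [11], which resets $\beta_k$ to zero whenever

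$$(1.4)\quad |g_k^Tg_{k-1}|>\xi\|g_k\|^2.$$

No periodic restart is made, and rates of convergence are not discussed.

The classical reason for restarting, however, is the rate. Cohen [2] proved that a restart every $n$ iterations gives $n$-step quadratic convergence, and Lenard [8] allowed inaccurate line searches. Crowder and Wolfe [4] found that a wrong initial direction can cause linear convergence on a quadratic. Powell [10] then showed that on a quadratic the method either terminates or converges only linearly. His algorithm in [11] combines (1.4) with Beale's recurrence and an iteration counter, so it does not show what (1.4) achieves by itself. A different test was proposed by Karimi and Vavasis [7]. Recently, Bao *et al.* [1] constructed functions and starting points for which the gradient restart of Nesterov's method never occurs.

It is therefore natural to ask whether (1.4) restarts the family (1.3) when a restart is needed, and whether the parameters matter. At first sight it should. From a distance $r$ to the minimizer, the gradient falls from order $r$ to order $r^2$ in $n$ steps, and a sudden fall of this size usually activates (1.4).

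We will show that for $n\ge3$ the criterion can nevertheless miss, and then stay inactive forever. Unlike the runs in [4, 10], ours begin along $-g_1$ arbitrarily close to the solution and are monitored by (1.4) throughout. They also occur for generic functions. We know of no earlier result of this kind.

The next section derives two recurrences for inner products of gradients. Section 3 shows that infinitely many restarts suffice for multistep superlinear convergence, and settles the case $n=2$, $\xi<1/2$. The main results, Theorems 4.2, 4.4 and 4.5, are in Section 4. The last section discusses their scope.

## 2. THE THREE-PARAMETER FAMILY WITH EXACT LINE SEARCHES

Throughout, *the method* means (1.2)–(1.4) with $0<\xi<1$ and exact line searches. It stops if $g_k=0$.

**Assumption 2.1.** The function $f$ is of class $C^4$, its minimizer is the origin, and $mI\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $m>0$.

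We write $A=\nabla^2f(0)$, $T=\nabla^3f(0)$, $s_k=\alpha_kd_k$, and

$$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad E_k=G_k-G_{k-1},$$

so that $y_k=G_ks_k$. Up to and including Lemma 4.1, $C$ denotes positive constants depending only on $m$, $L$ and $\xi$. Constants implied by $O(\cdot)$ and $\asymp$ may also depend on $f$ and on a bound for $\|x_1\|$.

Since $g_k^Td_{k-1}=0$ and $g_k^Td_k=-\|g_k\|^2$, the denominator of (1.3) equals $\|g_{k-1}\|^2$. We call iteration $k\ge2$ *regular* if $g_k\ne0$ and no restart is made. In that case

$$(2.1)\quad \beta_k=l_k\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad l_k=1-\lambda_ke_k,\qquad e_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\in[-\xi,\xi].$$

At a restart, and for $k=1$, we put $\beta_k=l_k=0$. The lemmas below remain true if additional restarts are forced.

**Lemma 2.2.** *Under Assumption 2.1, there is $\rho=\rho(m,L,\xi)<1$ such that*

$$(2.2)\quad \|g_k\|\le\|d_k\|\le C\|g_k\|,\qquad C^{-1}\le\alpha_k\le C,\qquad \|g_j\|\le C\rho^{j-k}\|g_k\|\quad(j\ge k).$$

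*Proof.* We have $\alpha_k=\|g_k\|^2/d_k^TG_kd_k$ and $\|d_k\|\ge\|g_k\|$. Hence

$$(2.3)\quad \|y_k\|\le\frac Lm\frac{\|g_k\|^2}{\|d_k\|}\le\frac Lm\|g_k\|.$$

At a regular iteration, $(1-\xi)\|g_k\|\le\|y_{k-1}\|$. Thus (2.1) and (2.3) give

$$\beta_k\|d_{k-1}\|\le\frac{(1+\xi)L}{(1-\xi)m}\|g_k\|,$$

and the bounds on $d_k$ and $\alpha_k$ follow. Finally, $f(x_k)-f(x_{k+1})\ge\|g_k\|^4/(2L\|d_k\|^2)$, while $f(x_k)-f(0)$ lies between $\|g_k\|^2/(2L)$ and $\|g_k\|^2/(2m)$. This gives the last bound. □

Our analysis follows the two quantities

$$c_k=\frac{g_k^Tg_{k-1}}{\alpha_{k-1}\|g_{k-1}\|^2},\qquad J_k=\frac{g_k^Tg_{k-2}}{\alpha_{k-1}\alpha_{k-2}\|g_{k-2}\|^2}.$$

Here $c_2=0$, and we put $J_2=0$. The first is seen by Powell's criterion and the second limits the rate, because

$$(2.4)\quad e_k=\alpha_{k-1}c_k\frac{\|g_{k-1}\|^2}{\|g_k\|^2},\qquad |J_k|\le\frac{C\|g_k\|}{\max\{\|g_{k-1}\|,\|g_{k-2}\|\}}.$$

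Let $\gamma_k=\beta_k/\alpha_{k-1}$, with $\gamma_1=0$, and let $a_k=1/\alpha_k+\gamma_k$. The next proof uses symmetry as in Paige's error analysis of the Lanczos process [9].

**Lemma 2.3.** *Under Assumption 2.1, every regular iteration satisfies*

$$(2.5)\quad c_{k+1}=l_k[(1-\lambda_k)c_k+\eta_k],$$

$$(2.6)\quad J_{k+1}=l_{k-1}J_k+(a_k-a_{k-1}+\lambda_k/\alpha_{k-1})c_k+\theta_k,$$

*where*

$$(2.7)\quad \eta_k=\frac{d_k^TE_kd_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=\frac{g_{k-1}^TE_kd_k-\beta_{k-1}g_k^TE_{k-1}d_{k-2}}{\alpha_{k-1}\|g_{k-1}\|^2}.$$

*Let $M$ be a Lipschitz constant of $\nabla^2f$ on the level set $\{f\le f(x_{\max\{k-2,1\}})\}$. Then $|\eta_k|+|\theta_k|\le CM\|g_k\|$, and*

$$(2.8)\quad |c_{k+1}|\le[1-(1-\xi)\lambda_k]\,|c_k|+CM\|g_k\|.$$

*Proof.* Exactness of the line searches gives

$$g_{k+1}^Tg_k=\beta_ky_k^Td_{k-1}=\alpha_k\beta_kd_k^TG_kd_{k-1},$$

$$\alpha_{k-1}d_k^TG_{k-1}d_{k-1}=d_k^Ty_{k-1}=(1-\lambda_k)g_k^Tg_{k-1}.$$

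These identities prove (2.5). Next, define

$$v_k=-G_kd_k+\beta_kG_{k-1}d_{k-1}=-g_{k+1}/\alpha_k+a_kg_k-\gamma_kg_{k-1}.$$

By the first expression, $v_k=G_{k-1}g_k-E_kd_k$ and $v_{k-1}=G_{k-1}g_{k-1}-\beta_{k-1}E_{k-1}d_{k-2}$. Therefore

$$g_k^Tv_{k-1}-g_{k-1}^Tv_k=\alpha_{k-1}\|g_{k-1}\|^2\theta_k.$$

Inserting the second expression on the left yields (2.6). The estimates follow from (2.2), $\|E_k\|\le CM\|g_{k-1}\|$ and $0\le l_k(1-\lambda_k)\le1-(1-\xi)\lambda_k$. □

Since also $v_k=G_kg_k-\beta_kE_kd_{k-1}$, every iteration satisfies

$$(2.9)\quad g_{k+1}/\alpha_k+\gamma_kg_{k-1}=(a_kI-A)g_k+O(\|g_k\|^2).$$

There is no error term if $f$ is quadratic.

Hats will denote the quantities of the linear conjugate gradient method for $q(x)=\frac12x^TAx$, started with $\hat g_1=z$. Its vectors are taken to be zero after termination. The following comparison is of the type used in [2].

**Lemma 2.4.** *Let Assumption 2.1 hold, let $1\le j\le n$, and let the iterations $k+1,\dots,k+j-1$ be regular. Then, for any $z$, the vectors $g_{k+j}$, $d_{k+j-1}$, $s_{k+j-1}$ differ from $\hat g_{j+1}$, $\hat d_j$, $\hat s_j$ by*

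$$O(\|g_k-z\|+\|d_k+z\|+\|g_k\|^2).$$

*Proof.* Consider the map that sends $(g,d)$ to

$$s=\frac{\|g\|^2}{d^TAd}\,d,\qquad g_+=g+As,\qquad d_+=-g_++\frac{\|g_+\|^2-\lambda g_+^Tg}{\|g\|^2}\,d.$$

It is homogeneous of degree one, and smooth near each nonzero point of the cone $\|g\|\le\|d\|\le C\|g\|$. Hence it is Lipschitz on that cone, uniformly in $\lambda\in[0,1]$. The linear method follows this map exactly for every $\lambda$. By (2.2), the nonlinear method follows it with an error $O(\|g\|^2)$. The result follows by induction on $j$. □

## 3. POWELL'S RESTART CRITERION AND SUPERLINEAR CONVERGENCE

In this section we show that the criterion preserves the benefit of a restart for arbitrarily many iterations. Let $p$ be the number of distinct eigenvalues of $A$. The function $D_k$ below is suggested by the classical quadratic identity for the resolvent of a Jacobi matrix (see [12]).

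**Theorem 3.1.** *Let Assumption 2.1 hold. Consider an infinite run of the method, possibly with additional forced restarts, that has infinitely many restarts in all. Then $\|g_{k+p}\|/\|g_k\|\to0$ along those $k$ for which no restart is forced at $k+1,\dots,k+p-1$.*

*Proof.* Fix $\tau\ge0$, put $R=(A+\tau I)^{-1}$, and define

$$U_k=\frac{g_k^TRg_k}{\|g_k\|^2},\qquad W_k=\frac{g_k^TRg_{k-1}}{\alpha_{k-1}\|g_{k-1}\|^2},\qquad b_k=\frac{\|g_k\|}{\alpha_{k-1}\|g_{k-1}\|},$$

$$D_k=b_k^2U_kU_{k-1}-W_k^2-W_k.$$

Take the inner products of (2.9) with $Rg_k/\|g_k\|^2$ and with $R(g_{k+1}/\alpha_k-\gamma_kg_{k-1})/\|g_k\|^2$. This gives

$$(3.1)\quad W_{k+1}+l_kW_k+1=(a_k+\tau)U_k+O(\|g_k\|),$$

$$b_{k+1}^2U_{k+1}-l_k^2b_k^2U_{k-1}=(a_k+\tau)(W_{k+1}-l_kW_k)-(c_{k+1}-l_kc_k)+O(\|g_k\|).$$

Multiplying the second relation by $U_k$ and using the first, we obtain

$$D_{k+1}=l_k^2(b_k^2U_kU_{k-1}-W_k^2)-l_kW_k-U_k(c_{k+1}-l_kc_k)+O(\|g_k\|).$$

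At a restart, therefore, $c_{k+1}=0$ and $D_{k+1}=O(\|g_k\|)$. At a regular iteration, $W_k=O(b_k)$, and $|e_k|b_k=O(|c_k|^{1/2})$ because $|e_k|\le1$. So

$$D_{k+1}-D_k=O(\lambda_k|c_k|^{1/2}+\|g_k\|).$$

By (2.8),

$$\tfrac12(1-\xi)\lambda_k|c_k|^{1/2}\le|c_k|^{1/2}-|c_{k+1}|^{1/2}+O(\|g_k\|^{1/2}).$$

Summing from the last restart $t<k$ and using (2.2), we find $|c_k|^{1/2}+|D_k|=O(\|g_t\|^{1/2})$. Thus $c_k\to0$, and $D_k\to0$ for each $\tau$.

Suppose that $\|g_{k+p}\|/\|g_k\|$ stays away from zero along a sequence of the stated indices. Then so do $b_{k+1},\dots,b_{k+p}$. By (2.4), $e_{k+j}\to0$, and hence $l_{k+j}\to1$, for $1\le j<p$.

Pass to a subsequence on which $a_{k+j}$, $b_{k+j}$, $U_{k+j}$ and $W_{k+j}$ converge. Denote the limits by $\bar a_j,\bar b_j,\bar U_j,\bar W_j$, except that $\bar W_0=\lim l_kW_k$. Each $\bar U_j$ and $\bar W_j$ is a linear combination of the $p$ functions $(\tau+\nu)^{-1}$, where $\nu$ is an eigenvalue of $A$. Hence $\Phi_j=\bar U_j/(1+\bar W_j)$ is a nonzero rational function of degree at most $p$ that vanishes at infinity. From (3.1) and $D_k\to0$,

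$$1/\Phi_j=\tau+\bar a_j-\bar b_{j+1}^2\Phi_{j+1},\qquad 0\le j<p.$$

Counting poles gives $\deg\Phi_j=\deg\Phi_{j+1}+1$. So $\deg\Phi_0\ge p+1$, a contradiction. □

**Corollary 3.2.** *Let Assumption 2.1 hold, and consider an infinite run with arbitrary parameters.*

*(i) If additional restarts are forced on any infinite set of iterations spaced at least $p$ apart, then $\|g_{k+2p}\|/\|g_k\|\to0$.*

*(ii) If $n=2$, $\xi<1/2$ and no restart is forced, then $\|g_{k+2}\|/\|g_k\|\to0$.*

*Proof.* In case (i), any $2p$ consecutive steps contain $p$ consecutive steps that no forced restart interrupts. So Theorem 3.1 and (2.2) apply.

For (ii), we follow the angle $\varphi_k$ between $d_k$ and $-g_k$, as in [11]. It is positive at regular iterations, and in the plane $|e_{k+1}|=\sin\varphi_k\,\|g_k\|/\|g_{k+1}\|$. If $k$ and $k+1$ are regular, then

$$\tan\varphi_{k+1}=\frac{l_{k+1}\|g_{k+1}\|}{\|g_k\|\cos\varphi_k}\ge\frac{1-\xi}{\xi}\tan\varphi_k.$$

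Since $\tan\varphi_k$ is bounded by (2.2), restarts occur infinitely often, and Theorem 3.1 applies. □

## 4. LINEAR CONVERGENCE PROPERTIES

From now on, no restart is forced. We call a run *trapped* if it is infinite, never restarts, and satisfies

$$\inf_k\|g_{k+1}\|/\|g_k\|>0.$$

By (2.2), a trapped run converges linearly. It is not $j$-step superlinear for any $j$.

We first give a condition that can be checked at a single iteration. It is a counterpart, for nonquadratic functions and arbitrary parameters, of Powell's lower bound in [10].

**Lemma 4.1.** *Under Assumption 2.1, there is $\delta=\delta(m,L,\xi)>0$ with the following property. Let iteration $K-1\ge2$ be regular, and let $M$ be a Lipschitz constant of $\nabla^2f$ on $\{f\le f(x_{K-2})\}$. If*

$$(4.1)\quad |c_K|+M\|g_K\|<\delta J_K^2,$$

*then every iteration $k\ge K$ is regular and satisfies $\|g_k\|\ge C^{-1}|J_K|\,\|g_{k-1}\|$.*

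*Proof.* Denote the left side of (4.1) by $\Delta$. Assume inductively that $K-1,\dots,k-1$ are regular and that

$$(4.2)\quad \tfrac12(1-\xi)|J_K|\le|J_i|\le3|J_K|,\qquad K\le i\le k.$$

For these $i$, (2.8) and (2.2) give $|c_i|\le C\Delta$. By (2.4), $g_i\ne0$ and $|e_i|\le C|c_i|/J_K^2\le C\delta$. So $k$ is regular if $\delta$ is small.

Summing (2.8) gives $\sum_{i=K}^k\lambda_i|c_i|\le C\Delta$. Together with (2.5) and $|l_i(1-\lambda_i)-1|\le2\lambda_i$, this implies

$$\sum_{i=K}^k|l_i-1|\le C\delta,\qquad \sum_{i=K}^k|c_{i+1}-c_i|\le C\Delta.$$

As the $a_i$ are bounded, summation by parts shows that $|\sum_{i=K}^k(a_i-a_{i-1})c_i|\le C\Delta$. Summing (2.6) and using $|J_K|\le C$, we get

$$|J_{k+1}-l_{K-1}J_K|\le C\delta|J_K|+C\Delta\le C\delta|J_K|.$$

For small $\delta$ this extends (4.2) to $k+1$. The lower bound on $\|g_k\|$ follows from (2.4). □

Our first main result shows that no choice of parameters, even an adaptive one, can prevent trapping.

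**Theorem 4.2.** *Let $0<\xi<1$, and let $A$ be symmetric positive definite with at least three distinct eigenvalues. There are a $C^\infty$ function $f$, satisfying Assumption 2.1 with $\nabla^2f(0)=A$, and an open set $\mathcal U$ such that:*

*(i) $\mathcal U$ occupies a proportion $1-O(r)$ of the ball $\|x\|\le r$ as $r\to0$;*

*(ii) every run with $x_1\in\mathcal U$ is trapped, for all sequences $\lambda_k,\mu_k,\omega_k$.*

*Proof.* We perturb the first gradient in a way that the criterion cannot see.

Suppose first that $g_1=Ax_1+w$, and that $f=q$ near the level set of $x_2$. Then $x_2$ minimizes $q$ on the first search line, and $d_2=d(x_1,w)$ is a rational function of $(x_1,w)$. Moreover, $\alpha_1E_2d_1=w$ and $E_3=0$. If

$$(4.3)\quad d(x_1,w)^Tw=0,\qquad g_3^Tw\ne0,$$

then Lemma 2.3 gives, for all parameters,

$$(4.4)\quad c_2=c_3=c_4=0,\qquad J_3=0,\qquad J_4=-\frac{g_3^Tw}{\alpha_1\alpha_2\|g_1\|^2}\ne0.$$

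Next we arrange (4.3) on an open set. Let $\Omega$ be the set of starting points from which the linear method has $\hat g_3\ne0$. It is open and has full measure. For $\bar x\in\Omega$, with its vectors $\hat d_2$ and $\hat g_3$, consider the following Cauchy problem for $\phi(x,\epsilon)$:

$$d(x,\epsilon\nabla_x\phi)^T\nabla_x\phi=0,\qquad \phi=\hat g_3^T(x-\bar x)\ \text{ when }\ \hat d_2^T(x-\bar x)=0.$$

At $(\bar x,0)$, the value $\nabla_x\phi=\hat g_3$ is compatible with the data and the equation, since $\hat g_3^T\hat d_2=0$. The derivative of the equation with respect to $\nabla_x\phi$ there is $\hat d_2$, so the problem is noncharacteristic. The method of characteristics [6, §3.2] gives a smooth local solution with $\nabla_x\phi(\bar x,0)=\hat g_3$.

Hence $\bar x$ has a neighborhood $V$ such that, for $x_1\in V$ and all small $\epsilon>0$, the choice $w=\epsilon\nabla_x\phi(x_1,\epsilon)$ satisfies (4.3) and $q(x_2)<\inf_Vq$.

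In each shell $2^{-i-1}<\|x\|<2^{-i}$, $i\ge1$, Vitali's theorem provides finitely many disjoint closed balls, each inside some $V$, that miss at most a proportion $2^{-i}$ of the shell. Enlarge these balls $B_j$ slightly to disjoint open balls $B_j^+$ whose closures lie in the same sets. Number them so that $q_j=\inf_{B_j^+}q$ is nonincreasing. Let $\phi_j$ be the corresponding solutions, and let $\chi_j$ be a smooth cutoff supported in $B_j^+$ and equal to one near $B_j$. Put

$$\psi_j=\epsilon_j\chi_j\phi_j(\cdot,\epsilon_j),\qquad f_j=q+\psi_1+\dots+\psi_j.$$

Choose $\delta_0$ so that perturbations of $q$ of $C^3$ norm at most $\delta_0$ have Hessians between $A/2$ and $2A$. This fixes $m$, $L$ and $\delta$. Given $\delta_0,\dots,\delta_{j-1}$, take $\epsilon_j>0$ small enough for the local construction and such that

$$\|\psi_j\|_{C^{j+3}}\le2^{-j}\min\{\delta_0,\dots,\delta_{j-1}\}.$$

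The convex function $f_j$ equals $q$ on $\{q<q_j\}$. So its runs from $B_j$ satisfy (4.4), and hence (4.1) with $K=4$ and $M=0$. By compactness of $B_j$ and of the parameter ranges, there is $\delta_j>0$ such that $|e_3|<\xi$ and (4.1) persist under perturbations of $f_j$ of $C^3$ norm at most $\delta_j$.

The limit $f=\lim f_j$ is $C^\infty$. All derivatives of $f-q$ vanish at the origin, and $\|f-f_j\|_{C^3}\le\delta_j$. By Lemma 4.1, the union $\mathcal U$ of the interiors of the $B_j$ has both properties. □

We now turn to generic functions. Let $n\ge3$ and $\lambda_k\equiv\lambda$; the parameters $\mu_k,\omega_k$ remain arbitrary. Among the starting points in $\|x_1\|\le r$, let $P(r)$ be the proportion, by volume, whose run is trapped. Let $N(r)$ be the proportion with no restart at iterations $2,\dots,n+1$. Clearly $P(r)\le N(r)$.

"Almost all $(A,T)$" refers to Lebesgue measure. The exceptional set may depend on $\lambda$, but not on $\xi$ or otherwise on $f$. We may assume that $A=\mathrm{diag}(\nu_1,\dots,\nu_n)$ with $\nu_1<\dots<\nu_n$, and it suffices to exclude a null set of $(\nu,T)$. Constants may now depend on $f$, $\lambda$ and $\xi$.

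Write $x_1=rA^{-1}z$, with $z$ bounded. Until a restart occurs, Lemma 2.4 shows that the vectors of the first $n$ steps equal $r$ times the hatted vectors, up to $O(r^2)$. Also

$$E_k=\tfrac12T(s_{k-1}+s_k,\cdot,\cdot)+O(\|g_{k-1}\|^2).$$

Define $\hat\eta_k$ and $\hat\theta_k$ by inserting this leading term in (2.7) and putting hats on all quantities. In particular,

$$(4.5)\quad \hat\eta_k=\frac{T(\hat d_k,\hat d_{k-1},\hat s_{k-1}+\hat s_k)}{2\|\hat g_{k-1}\|^2},\qquad\text{and we set}\qquad \hat c_{k+1}=\sum_{j=2}^k(1-\lambda)^{k-j}\hat\eta_j.$$

If $\|g_{k-1}\|\asymp r\|\hat g_{k-1}\|$, then $\eta_k=r\hat\eta_k+O(r^2)$ uniformly. Indeed, the last two arguments of $T$, divided by $\|g_{k-1}\|$, are bounded and have errors $O(r^2/\|g_{k-1}\|)$, while $d_k=O(\|g_{k-1}\|)$. Similarly, $\theta_k=r\hat\theta_k+O(r^2)$ if $\hat g_{k-1}$ stays away from zero.

**Lemma 4.3.** *Let Assumption 2.1 hold, with $n\ge3$ and $\lambda_k\equiv\lambda$. For almost all $(A,T)$ we have $N(r)=O(r^a)$ as $r\to0$, where $a=1/3$ if $\lambda=1$ and $a=1/2$ if $\lambda<1$.*

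*Proof.* Let $\zeta\le\zeta'$ be the two smallest of the numbers $|z_i|$. The set where $\zeta<r^{1/2}$ has volume $O(r^{1/2})$, and we discard it. For $k\le n$ we have $\hat g_k=\pi(A)z$, where $\deg\pi<n$ and $\pi(0)=1$. By interpolation, $\max_i|\pi(\nu_i)|\ge1/C$, so $\|\hat g_k\|\ge\zeta/C$.

Suppose that no restart occurs up to iteration $n+1$. Then $\|g_k\|\asymp r\|\hat g_k\|$ for $k\le n$, and $g_{n+1}=O(r^2)$. Since $c_k=O(r)$, (2.4) gives $l_k=1+O(r/\zeta^2)$ for $2\le k\le n$. Hence $c_{n+1}=r\hat c_{n+1}+O(r^2/\zeta^2)$ by (2.5). The absence of a restart at $n+1$ gives $c_{n+1}=O(r^2/\zeta^2)$. Therefore

$$\zeta^2|\hat c_{n+1}(z)|\le Cr.$$

Let $V_T(t)$ be the volume of $\{z:\|A^{-1}z\|\le1,\ \zeta>0,\ \zeta^2|\hat c_{n+1}(z)|\le t\}$. It remains to show that $V_T(t)=O(t^a)$ for almost all $T$.

Let $\Lambda(z)$ be the norm of the linear functional $T\mapsto\hat c_{n+1}(z)$. If $\lambda=1$, then $\hat c_{n+1}=\hat\eta_n$, and (4.5) gives $\Lambda\asymp\|\hat g_n\|\ge\zeta/C$.

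If $\lambda<1$, evaluate the functional on the cubic form $(\hat d_1^TAx)^2(\hat d_2^TAx)/(\|\hat d_1\|^2\|\hat d_2\|)$. By conjugacy only $\hat\eta_2$ survives, and we get $\Lambda\ge\|\hat g_2\|/C$. Now $\hat g_2=(I-\hat\alpha_1A)z$, and at most one factor $1-\hat\alpha_1\nu_i$ is close to zero. Since $n\ge3$, it follows that $\Lambda\ge\zeta'/C$.

Averaging over a standard Gaussian $T$, we obtain in both cases

$$(4.6)\quad \mathbb E\,V_T(t)\le\int_{\|A^{-1}z\|\le1}\min\Big\{1,\frac{Ct}{\zeta^2\Lambda(z)}\Big\}dz\le Ct^a.$$

By a theorem of Comte, Lion and Rolin [3], the volume of the sections of a bounded semialgebraic set is a polynomial in globally subanalytic functions of the parameter and their logarithms. For small $t>0$, $V_T(t)$ is thus a polynomial in $\log t$ whose coefficients are convergent Puiseux series. So $t^{-a}V_T(t)$ has a limit in $[0,\infty]$. By (4.6) and Fatou's lemma, this limit is finite for almost all $T$. □

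For $\lambda=1$ the bound is attained. If one component of $z$ has size about $r^{1/3}$, the fall of the gradient from $r$ to $r^2$ is split between two steps, and neither step need activate the criterion.

**Theorem 4.4.** *Let $n\ge3$ and $\lambda_k\equiv1$, as in the PRP, HS and LS methods. For almost all $(A,T)$, every $f$ satisfying Assumption 2.1 with these derivatives, and every $\xi\in(0,1)$,*

$$C^{-1}r^{1/3}\le P(r)\le N(r)\le Cr^{1/3}\qquad\text{for all small }r>0.$$

*Proof.* Only the lower bound remains. Split vectors as $v=(v',v^{(n)})$. Let $A'=\mathrm{diag}(\nu_1,\dots,\nu_{n-1})$ and $Q=(\nu_nI-A')^{-1}$, so that $Q$ is positive definite. We take

$$(4.7)\quad z=(z',\zeta),\qquad z'\in Z,\qquad \sigma r^{1/3}\le\zeta\le2\sigma r^{1/3}.$$

Here $Z$ is a small closed ball about a small positive multiple of $(1,\dots,1)$, and $\sigma>0$ is fixed below. It suffices to show that all these runs are trapped for small $r$. By (2.4) and (2.5), after any regular iteration $k$,

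$$(4.8)\quad |c_{k+1}|\le C\|g_k\|,\qquad |e_{k+1}|\le C\|g_k\|^3/\|g_{k+1}\|^2.$$

*Step 1: the first $n+1$ iterations.* The vectors $\hat g_1,\dots,\hat g_n$ are smooth in $z$ near $Z\times\{0\}$, and the first $n-1$ do not vanish there. At $\zeta=0$, the residual polynomial of $\hat g_n$ is $\prod_{i<n}(1-\nu/\nu_i)$. Also $\hat g_n'$ is even in $\zeta$. Consequently

$$|\hat g_n^{(n)}|\asymp\zeta,\qquad \hat\gamma_n\asymp\zeta^2,\qquad \hat g_n',\ \hat d_n'=O(\zeta^2),\qquad 1/\hat\alpha_n,\ \hat a_n=\nu_n+O(\zeta^2).$$

By Lemma 2.4 and (4.8), iterations $2,\dots,n$ are regular with $e_k=o(1)$. Moreover, $\|g_k\|\asymp r$ for $k<n$, $\|g_n\|\asymp r\zeta$, $\alpha_n=\hat\alpha_n+O(r/\zeta)$, and $g_{n+1}=O(r^2)$.

By Lemma 2.3, uniformly on (4.7),

$$c_n/r\to\hat\eta_{n-1},\qquad J_{n+1}/r\to\hat J+(\nu_n-\hat\gamma_{n-1})\hat\eta_{n-1},$$

where $\hat J=\lim J_n/r$ and hatted quantities are evaluated at $(z',0)$. The functions $\hat J$, $\hat\gamma_{n-1}$ and $\hat\eta_{n-1}$ are continuous in $z'$ and do not depend on $\nu_n$.

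At the center of $Z$, the first limit is nonzero for almost all $T$, by (4.5). The second is then nonzero for all but one value of $\nu_n$. We exclude the exceptions and shrink $Z$. Using (2.4), we obtain

$$|c_n|\asymp r,\qquad |J_{n+1}|\asymp r,\qquad \|g_{n+1}\|\asymp r^2,$$

with constants independent of $\sigma$ once $r$ is small. By (4.8), $|e_{n+1}|\le C\zeta^3/r\le8C\sigma^3$. We fix $\sigma$ so that this is less than $\xi$. Then iteration $n+1$ is regular.

*Step 2: the last component of $g_{n+1}$.* Put $h=g_{n-1}'$ and $w=g_n'-r\hat g_n'=O(r^2)$. We have

$$\beta_n-\hat\beta_n=-\alpha_{n-1}c_n+O(r\zeta),\qquad \alpha_{n-1}A'd_{n-1}'=-h+O(r\zeta),$$

and hence $A'(d_n'-r\hat d_n')=-A'w+c_nh+O(r^2\zeta)$. Subtracting $0=r(\hat g_n+\hat\alpha_nA\hat d_n)$ from $g_{n+1}=g_n+\alpha_nAd_n+O(r^2\zeta^2)$ gives

$$\nu_ng_{n+1}'=Q^{-1}w+c_nh+O(r^2\zeta).$$

Since $\hat g_{n-1}^T\hat g_n=0$ and $g_{n-1}^{(n)}=O(r\zeta)$, we also have $h^Tw=g_{n-1}^Tg_n+O(r^3\zeta)$. Therefore

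$$\nu_nh^TQg_{n+1}'=c_n\big(\alpha_{n-1}\|g_{n-1}\|^2+h^TQh\big)+O(r^3\zeta).$$

The modulus of this expression is of exact order $r^3$.

Relation (2.9) for the linear method, with $\hat g_{n+1}=0$, gives $\hat g_n'=\hat\gamma_nQ\hat g_{n-1}'+O(\zeta^4)$. So $g_n'=\hat\gamma_nQh+O(r^2)$, and $|(g_n')^Tg_{n+1}'|\asymp r^3\zeta^2$. But iteration $n+1$ is regular, so $g_n^Tg_{n+1}=O(r^4)=o(r^3\zeta^2)$. Since $|g_n^{(n)}|\asymp r\zeta$, we conclude that

$$(4.9)\quad |g_{n+1}^{(n)}|\asymp r^2\zeta.$$

*Step 3: the later iterations.* Suppose that there are untrapped runs satisfying (4.7) with $r\to0$. Along a subsequence, $g_{n+1}/r^2$ tends to a vector $\bar w\ne0$ with $\bar w^{(n)}=0$. Let $i$ be the number of its nonzero components. The linear method started from $\bar w$ terminates after exactly $i$ steps, with a residual polynomial that does not vanish at $\nu_n$.

Apply Lemma 2.4 at $k=n+1$ with initial vector $g_{n+1}$. The error is $O(r^3/\zeta)=o(r^2\zeta)$, because $\|d_{n+1}+g_{n+1}\|\le C\|g_{n+1}\|^2/\|g_n\|$. Using (4.8) and (4.9), we find inductively that

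$$\|g_{n+j}\|\asymp r^2\quad(1\le j\le i),\qquad C^{-1}r^2\zeta\le\|g_{n+i+1}\|=o(r^2),$$

and that iterations $n+2,\dots,n+i+1$ are regular, with $e_k=O(r^2/\zeta^2)$.

Let $K=n+i+2$. For $n+1\le k<K$, both $c_k$ and $\theta_k$ are $o(r)$, so (2.6) gives $|J_K|\asymp r$. On the other hand, $|c_K|+\|g_K\|\le C\|g_{K-1}\|=o(r^2)$. Thus (4.1) holds for small $r$ and the run is trapped, a contradiction. □

When $\lambda<1$, recurrence (2.5) retains part of the earlier errors. This makes trapping rarer, but does not prevent it.

**Theorem 4.5.** *Let $n\ge3$ and $\lambda_k\equiv\lambda\in[0,1)$. For almost all $(A,T)$, every $f$ satisfying Assumption 2.1 with these derivatives, and every $\xi\in(0,1)$, each neighborhood of the minimizer contains a nonempty open set of starting points whose runs are trapped. Thus*

$$0<P(r)\le N(r)\le Cr^{1/2}\qquad\text{for all small }r>0.$$

*Proof.* The upper bound is Lemma 4.3. We take $z=(1,t,\zeta,0,\dots,0)$. Below, $C$ does not depend on $\zeta$, and $r\to0$ with $\zeta$ fixed.

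*Step 1: choice of $z$.* Let $\zeta=0$, $t\ne0$ and $z^\perp=(-t,1,0,\dots,0)$. Then $\hat d_2$ is a nonzero multiple of $A^{-1}z^\perp$, and $\hat s_1+\hat s_2=-A^{-1}z$. So $\hat\eta_2$ is a continuous nonvanishing multiple of the cubic polynomial $T(A^{-1}z^\perp,z,A^{-1}z)$ in $t$. Its constant and leading coefficients are $T_{112}/(\nu_1\nu_2)$ and $-T_{122}/(\nu_1\nu_2)$. If both are nonzero, $\hat\eta_2$ changes sign at some $t_*\ne0$.

Since $\hat\eta_3=O(\zeta)$, for small $\zeta>0$ the rational function $\hat c_4=(1-\lambda)\hat\eta_2+\hat\eta_3$ changes sign at a point $t_\zeta$, with $t_\zeta\to t_*$.

Put $\hat J=\lim_{r\to0}J_4/r$. We have $\hat\theta_2=-\hat\eta_2/\hat\alpha_1$, and $\hat\eta_2=-\hat\eta_3/(1-\lambda)$ at $t_\zeta$. So at this point (2.6) gives

$$\hat J=\kappa\hat\eta_3+\frac{T(\hat g_2,\hat d_3,\hat s_2+\hat s_3)-\hat\beta_2T(\hat g_3,\hat d_1,\hat s_1+\hat s_2)}{2\hat\alpha_2\|\hat g_2\|^2}.$$

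As $\zeta\to0$, the coefficient $\kappa$ has a finite limit determined by $A$, $\lambda$ and $t_*$. Both $\hat g_3/\zeta$ and $-\hat d_3/\zeta$ tend to a nonzero multiple of the third coordinate vector $u$.

Hence $\lim\hat J/\zeta$ is a linear combination of the numbers $T(u,\hat d_i,\hat d_j)$, $1\le i\le j\le2$. The number $T(u,\hat d_1,\hat d_1)$ arises only from the last term, so its coefficient is nonzero. Since $t_*$ depends on $T$ only through its restriction to the first two coordinates, the limit is nonzero for almost all $T$.

We may therefore fix a small $\zeta$ and a closed interval $I$ about $t_\zeta$ on which $|\hat J|\ge\zeta/C$ and $|\hat c_4|\le\zeta^2$, and at whose ends $\hat c_4$ has opposite signs.

*Step 2: an auxiliary iteration.* Let $K=n+4$. Run the iteration without restarts, replacing $\lambda$ at step $k$ by $\lambda\min\{1,\xi/|e_k|\}$. Then $|l_k-1|\le\xi$. For $k\le K$, the bounds (2.2) follow by induction from (2.3), with larger constants. So Lemmas 2.3 and 2.4 apply.

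For $t\in I$ and small $r$,

$$\|g_2\|\asymp r,\quad \|g_3\|\asymp r\zeta,\quad e_3=o(1),\quad c_4=r\hat c_4+o(r),\quad J_4=r\hat J+o(r),$$

and $g_k=O(r^2)$ for $4\le k\le K$. By (2.5),

$$(4.10)\quad c_{k+1}=\rho_kc_k+O(\|g_k\|),\qquad (1-\xi)(1-\lambda)\le\rho_k\le1.$$

Thus $|c_k|\le2r\zeta^2$. If $\zeta$ is small, (2.6) then gives $|J_k|\ge r\zeta/C$ for $4\le k\le K$. In particular no gradient vanishes, and $c_K$ is continuous in $t$. By (4.10), $c_K$ has opposite signs at the ends of $I$. We choose $t$ so that $c_K=0$.

*Step 3: this run is trapped.* Reading (4.10) backwards gives $|c_k|\le C\|g_k\|$ for $4\le k\le K$. By (2.4),

$$|e_k|\le\frac{C\|g_{k-1}\|^2}{\|g_k\|}\le\frac{C\|g_{k-1}\|^2}{r\zeta\|g_{k-2}\|}.$$

This is at most $C\zeta$ for $k=4$, and at most $Cr/\zeta$ for $k\ge5$. So $|e_k|<\xi$ for $2\le k\le K$, and the auxiliary run is a true run of the method.

Finally, $\|d_4+g_4\|=O(r^3/\zeta)$, so Lemma 2.4 gives $g_K=O(r^3/\zeta)$. Hence (4.1) holds for small $r$. The inequalities $|e_k|<\xi$ and (4.1) are strict, so they hold on a neighborhood of $x_1$. Lemma 4.1 completes the proof. □

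## 5. CONCLUSIONS AND DISCUSSIONS

We have studied the rate of convergence that Powell's criterion alone gives to the three-parameter family, with exact line searches on smooth uniformly convex functions. With two variables and $\xi<1/2$, which includes Powell's value $0.2$, convergence is two-step superlinear. With three or more variables, no member of the family is guaranteed to converge superlinearly, however close to the solution it starts. The criterion watches $g_k^Tg_{k-1}$, while an error in $g_k^Tg_{k-2}$ can persist and keep the rate linear.

The parameter $\lambda$ decides how often this happens for generic functions. The proportion of trapped starting points is of exact order $r^{1/3}$ for $\lambda=1$, and is positive but $O(r^{1/2})$ for each constant $\lambda<1$. The remedy is inexpensive: by Corollary 3.2, it is enough to force additional restarts at iterations $2^jn$, $j\ge1$, or along any sparser infinite sequence.

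Some questions are not settled here. We have not determined the exact order of $P(r)$ for $\lambda<1$. Our upper bounds concern the first restart, so they do not count runs that restart several times before the criterion becomes inactive. Inexact line searches are also not treated.
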